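# Adversarial Training with Arbitrary Step Sizes: Exact Asymptotics of the Implicit Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

On robustly separable data, *adversarial training* (AT) sends a linear classifier to infinity along the robust max-margin direction. For $\ell_\infty$ attacks and *gradient descent* (GD) with any constant step size $\eta$, Feng and Paudice (2026) bounded the directional error by $O(\ln\ln t/\ln t)$. We determine the iterates themselves, up to an error that tends to zero:

$$w_t=\hat w_1\ln(\eta t)+\hat w_2\ln\ln(\eta t)+\dots+\hat w_K\ln_K(\eta t)+\bar w+o(1).$$

The vectors $\hat w_k$ solve an explicit hierarchy of robust support vector machines. The expansion holds for every robustly separable dataset, step size and initialization, and also for stochastic gradient descent (SGD) with or without replacement. We further show that (i) the directional error is $O(1/\ln t)$ exactly when $K=1$, which is the case for almost every dataset, (ii) the loss is always asymptotic to $1/(\eta\gamma^2t)$, where $\gamma$ is the robust margin, and (iii) for attacks in a general norm the directional error is $o(1/\sqrt{\ln t})$, and the exponent $1/2$ cannot be improved.

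## 1 Introduction

Adversarial training (Madry et al., 2018) fits a model to worst-case perturbations of its inputs. When the perturbed data can be classified perfectly, the logistic objective has no minimizer, and the algorithm decides which classifier is returned. This selection is its *implicit bias*.

Li et al. (2020) showed that GD with small steps selects the robust max-margin direction, with error $O(1/\sqrt{\ln t})$. Feng and Paudice (2026, Theorem 3.1) allowed **any constant step size** and obtained $O(\ln\ln t/\ln t)$ for $\ell_\infty$ attacks. They also gave a two-point dataset that attains this order.

Their theorem settles the worst-case order, but it allows an unbounded error in the iterate. It does not say which datasets are slow, or whether the factor $\ln\ln t$ is typical. It gives the loss only up to logarithmic factors, and it concerns full-batch training. In this work we resolve these questions by computing every non-vanishing term of the trajectory.

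### 1.1 Our Contributions

**Exact expansion of the iterates.** Theorem 3.1 proves the expansion above whenever the attack set is a polytope. This covers $\ell_\infty$ attacks, $\ell_1$ attacks and standard training. The offset $\bar w$ solves a lexicographic convex program. To our knowledge, convergence of the offset on all separable datasets is new even for standard training with small steps.

**Sharp rates on every dataset.** Corollary 3.2 gives the limiting constants of the directional error, the loss and the margin gap. Proposition 3.3 shows that the factor $\ln\ln t$ occurs only on a null set of datasets, and that every depth $K$ occurs.

**Attacks in other norms.** Theorem 4.1 gives a convergent offset, and hence the rate $O(1/\ln t)$, for the remaining $\ell_p$ attacks on almost every dataset. It also determines the worst-case exponent over all norms.

### 1.2 Related Works

**Implicit bias in standard training.** For small steps, Soudry et al. (2018) proved the rates $O(1/\ln t)$ on almost all datasets and $O(\ln\ln t/\ln t)$ on all datasets. For degenerate data they obtained an expansion in iterated logarithms with a *bounded* remainder. The form of our expansion and the idea of nested support vector machines (SVMs) come from that work. They proved that the remainder converges for almost all datasets whose support vectors span the data.

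Nacson et al. (2019) extended the results for almost all datasets to small-step SGD. Wu et al. (2023) treated GD with any step size, assuming spanning support vectors with positive dual variables, and asked whether this assumption can be removed. Emmanouilidis et al. (2026) proved $O(1/t)$ loss bounds for large-step SGD.

**Implicit bias in adversarial training.** Li et al. (2020) also bounded the component orthogonal to the limit direction, for $\ell_2$ attacks with small steps and spanning support vectors. The closest work to ours is Feng and Paudice (2026). Our Lemma B.1 adapts their preliminary estimate. The proof of Theorem 4.1(i) uses their type of comparison point, which builds on Ji and Telgarsky (2018).

**Dynamics with several time scales.** Iterated logarithms also describe smooth gradient flows in geometry (Haiden et al., 2018; Lam, 2026). That slowly vanishing weights select lexicographic minimizers is a known principle (Cabot, 2005; Attouch and Czarnecki, 2010). We combine it with the convergence argument of Opial (1967). We handle shuffling as in Nedić and Bertsekas (2001).

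## 2 Preliminaries

### 2.1 Adversarial Linear Logistic Regression

Fix samples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[N]$, and a compact convex attack set $\Delta=-\Delta$. Replacing $x_i$ by $y_ix_i$, we take all labels to be $+1$. Put $Z_i=x_i+\Delta$ and

$$m_i(w)=\min_{z\in Z_i}\langle z,w\rangle,\qquad \ell_i(w)=\ln\bigl(1+e^{-m_i(w)}\bigr),\qquad L=\sum_{i=1}^N\ell_i .$$

For the $\ell_\infty$ ball of radius $c$, $m_i(w)=\langle x_i,w\rangle-c\|w\|_1$. Norms without a subscript are Euclidean. We study

$$w_{t+1}=w_t-\eta\sum_{i=1}^N\xi_{i,t}\,\partial\ell_i(w_{t,i}),\tag{1}$$

where $\partial\ell_i$ denotes an arbitrary subgradient, in three cases.

- **GD.** Here $\xi_{i,t}=1$ and $w_{t,i}=w_t$.
- **Shuffled SGD.** Here $t$ counts epochs. Each epoch partitions the samples into batches, in any way and any order, and a batch $J$ performs $w\leftarrow w-\eta\sum_{i\in J}\partial\ell_i(w)$. Thus $\xi_{i,t}=1$, and $w_{t,i}$ is the point at which sample $i$ is processed.
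- **SGD.** A batch $J_t$ of fixed size $B$ is drawn uniformly and independently of the past. Here $\xi_{i,t}=(N/B)\mathbf 1\{i\in J_t\}$ and $w_{t,i}=w_t$.

Statements about SGD hold almost surely, and their implied constants may depend on the realization.

**Definition 2.1.** The *robust maximum margin* is $\gamma=\max_{\|w\|=1}\min_i m_i(w)$, and the maximizer $u$ is the *robust max-margin direction*.

**Assumption 2.2.** The data are robustly separable, that is, $\gamma>0$.

Under this assumption $\hat w=u/\gamma$ solves the *robust SVM*: it is the vector of least norm with $m_i(w)\ge1$ for all $i$. The *support vectors* are $S=\{i:m_i(\hat w)=1\}$. We write $w_t=v_tu+r_t$ with $r_t\perp u$. Finally, let $\ln_0\tau=\tau$, $\ln_k\tau=\ln(\ln_{k-1}\tau)$, and

$$\epsilon_k(\tau)=\frac{d}{d\tau}\ln_k\tau=\exp\Bigl(-\sum_{j=1}^k\ln_j\tau\Bigr).$$

### 2.2 A Hierarchy of Robust SVMs

**Definition 2.3.** Let $\Delta$ be a polytope. Start with $Z_i^1=Z_i$ and $A_1=[N]$. Write $m_i^k(w)=\min_{z\in Z_i^k}\langle z,w\rangle$ and $I_{<k}=I_1\cup\dots\cup I_{k-1}$, and similarly $I_{\le k}$. For $k=1,2,\dots$ define the following.

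- $\hat w_k$ is the vector of least norm satisfying
$$w\perp\hat w_1,\dots,\hat w_{k-1},\qquad m_i^k(w)\ge0\ \ (i\in I_{<k}),\qquad m_i^k(w)\ge1\ \ (i\in A_k).\tag{2}$$
- $S_k=\{i\in A_k:m_i^k(\hat w_k)=1\}$, and $Z_i^{k+1}$ is the face of $Z_i^k$ that minimizes $\langle\cdot,\hat w_k\rangle$.
- $D_k=\{h\perp\hat w_1,\dots,\hat w_k:\ m_i^{k+1}(h)\ge0\text{ for all }i\in I_{<k}\cup S_k\}$.
- $I_k=\{i\in S_k:m_i^{k+1}\text{ vanishes on }D_k\}$, and $A_{k+1}=S_k\setminus I_k$.

The *depth* $K$ is the first $k$ with $A_{k+1}=\varnothing$. With $\bar m_i=m_i^{K+1}$, put

$$f_k(\rho)=\sum_{i\in I_k}e^{-\bar m_i(\rho)}+\langle\hat w_k,\rho\rangle,\qquad \mathcal R_0=\mathbb R^d,\qquad \mathcal R_k=\operatorname*{argmin}_{\rho\in\mathcal R_{k-1}}f_k(\rho).$$

Thus $\hat w_1=\hat w$. A support vector passes to the next level if an orthogonal move can increase its margin without decreasing that of any tight sample. For $\ell_\infty$ attacks, passing to faces replaces $|w_j|$ by $\pm w_j$ once some $\hat w_k$ has fixed the sign of coordinate $j$.

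Lemmas B.2 and B.3 show that (2) is feasible, that $K\le d$, and that $\mathcal R_K$ is a nonempty polyhedron. All these objects depend only on the data and $\Delta$.

## 3 Implicit Bias under Polyhedral Attacks

This section states our main result. The proofs are in Appendix B.

**Theorem 3.1.** *Let $\Delta$ be a polytope and let Assumption 2.2 hold. Run GD, shuffled SGD or SGD with any $\eta>0$ from any $w_0$. Then there is $\bar w\in\mathcal R_K$ such that*

$$w_t=\sum_{k=1}^K\hat w_k\ln_k(\eta t)+\bar w+o(1).$$

*For GD and shuffled SGD the remainder is $O\bigl((\ln_{K-1}t)^{-\alpha}\bigr)$, where $\alpha>0$ depends only on the data and $\Delta$. In particular, it is $O(t^{-\alpha})$ when $K=1$.*

Once time is measured by $\eta t$, the step size, the initialization and the sampling affect the non-vanishing terms only through the choice of a point in $\mathcal R_K$.

**Corollary 3.2.** *In the setting of Theorem 3.1 there is a probability vector $\pi$ on $[N]$, depending only on the data and $\Delta$, for which the following hold. Here $H(\pi)=-\sum_i\pi_i\ln\pi_i$.*

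*(i) $\gamma v_t=\ln(\eta\gamma^2t)+H(\pi)+o(1)$.*

*(ii) If $K=1$, then $r_t$ converges to a vector $\bar r$, and $\ln t\cdot\bigl(w_t/\|w_t\|-u\bigr)\to\gamma\bar r$.*

*(iii) If $K\ge2$, then $\dfrac{\ln t}{\ln\ln t}\bigl(w_t/\|w_t\|-u\bigr)\to\gamma\hat w_2\ne0$.*

*(iv) $\eta\gamma^2t\,\ell_i(w_t)\to\pi_i$ for each $i$. Hence $L(w_t)\sim1/(\eta\gamma^2t)$.*

*(v) $\ln t\cdot\bigl(\gamma-\min_im_i(w_t)/\|w_t\|\bigr)\to\gamma\bigl(H(\pi)+\ln\max_i\pi_i\bigr)\le\gamma\ln N$.*

Parts (i)–(iii) replace the three bounds of Feng and Paudice (2026, Theorem 3.1) by limits. Part (iv) removes the logarithms from their $\widetilde O(1/t)$ loss bound and identifies the constant. It applies even to the datasets of their Theorem 4.2, on which the loss increases infinitely often. Our statements are asymptotic for a fixed dataset, and that theorem shows that the convergence of the loss cannot be uniform over datasets.

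For standard training, Stiemke's alternative shows that $K=1$ if and only if some dual solution of the SVM is positive on all support vectors. This answers the question of Wu et al. (2023). Positivity is necessary and sufficient for $r_t$ to converge, spanning is unnecessary, and the $1/t$ loss rate needs neither.

The next result shows that the slow case is exceptional, and that the expansion cannot be shortened in general.

**Proposition 3.3.** *(i) Fix $N$, $d$ and a polytope $\Delta$. Lebesgue-almost every robustly separable dataset has $K=1$.*

*(ii) Consider the $\ell_\infty$ attack of any radius $c\ge0$ and the samples $x_i=c\mathbf 1+e_1+\dots+e_i$, $i\in[d]$. Then $K=d$, and the $k$-th coordinate of $w_t$ is $\ln_k(\eta t)+o(1)$ for every $k$.*

The example of Feng and Paudice is the case $d=2$, $c=1$, scaled by $1/4$.

**Proof Overview of Theorem 3.1.** The iterates may cross the kinks of the loss forever, so we do not track their signs and use only convexity. Let $\phi(\tau)=\sum_k\hat w_k\ln_k\tau$. Up to summable errors, $\rho_t=w_t-\phi(\eta t)$ performs subgradient descent on the convex functions

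$$\Psi_\tau(\rho)=L(\phi(\tau)+\rho)+\langle\phi'(\tau),\rho\rangle,\qquad\tau=\eta t.\tag{3}$$

The hierarchy is built so that $\Psi_\tau=\sum_k\epsilon_k(\tau)f_k$ on bounded sets, up to an integrable error.

The difficulty is that no $\epsilon_k$ is integrable, and each $f_{k+1}$ pulls the iterate away from $\mathcal R_k$. Let $d_k$ be the distance to $\mathcal R_k$. We show that level $k$ contributes at least $\mu\epsilon_kd_k^2$, while level $k+1$ subtracts at most $C\epsilon_{k+1}d_k$. The deficit is therefore $O(\epsilon_{k+1}^2/\epsilon_k)$, which is integrable. It follows that the distance from $\rho_t$ to each point of $\mathcal R_K$ converges. Since $\epsilon_K$ is not integrable, $\rho_t$ has a cluster point in $\mathcal R_K$, and this point must be its limit.

## 4 Implicit Bias under General Attacks

We now allow curved attack sets. The proofs are in Appendix C.

**Theorem 4.1.** *Let Assumption 2.2 hold and let $\eta>0$ be arbitrary. Parts (i) and (ii) hold for all three methods and every $w_0$.*

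*(i) For every attack set $\Delta$, $\bigl\|w_t/\|w_t\|-u\bigr\|=o(1/\sqrt{\ln t})$.*

*(ii) Let $\Delta$ be the $\ell_p$ ball of radius $c>0$, with $1<p<\infty$. For almost every robustly separable dataset,*
$$w_t=\hat w\ln(\eta t)+\bar w+o(1),$$
*where $\bar w$ depends only on the data, $p$ and $c$. In particular, the directional error is $O(1/\ln t)$.*

*(iii) For every $\theta\in(1/2,1)$ there are a norm ball $\Delta\subset\mathbb R^3$ and two samples with the following property. GD from $w_0=0$, with its first step taken on the unperturbed samples, satisfies $\bigl\|w_t/\|w_t\|-u\bigr\|=\Theta\bigl((\ln t)^{-\theta}\bigr)$ for every $\eta>0$.*

We make two remarks. First, in (ii) the curvature of the ball erases the initialization, even in directions orthogonal to all the data. Standard training never moves in those directions. Second, (iii) shows that the rate $\ln\ln t/\ln t$ does not extend to all norms. For the cylinder $\max\{|\delta_1|,\|(\delta_2,\delta_3)\|_2\}\le1$, our example has error of order $(\ln t)^{-2/3}$.

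**Proof Overview of Theorem 4.1.** Part (i) compares $r_t$ with fixed near-minimizers of a limiting potential. In (ii), curvature adds a quadratic term of weight $\epsilon_2$ to $\Psi_\tau$. This term acts as a second level and selects a single offset. In (iii), the data hold one coordinate away from zero. The resulting penalty decays only polynomially in a second coordinate, which therefore grows like a power of $\ln t$.

## 5 Conclusion and Future Direction

We determined the trajectory of adversarial logistic regression up to $o(1)$ under polyhedral attacks, for deterministic and stochastic training with any constant step size. We also found the worst-case exponent of the directional error over all norms. It remains open to give a full expansion for $\ell_p$ attacks on degenerate data, and to bound explicitly the time at which these asymptotics take effect.

## References

- Attouch, H. and Czarnecki, M.-O. (2010). Asymptotic behavior of coupled dynamical systems with multiscale aspects. *J. Differential Equations* 248.
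- Cabot, A. (2005). Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization. *SIAM J. Optim.* 15.
- Emmanouilidis, K., Xu, Z., Tarmoun, S., MacDonald, L., and Vidal, R. (2026). SGD with large learning rates: general analysis & improved rates. arXiv:2611.32762.
- Feng, Y. and Paudice, A. (2026). Adversarial training with large step sizes: implicit bias, optimization, and sharpness. arXiv:2611.08457.
- Haiden, F., Katzarkov, L., Kontsevich, M., and Pandit, P. (2018). Iterated logarithms and gradient flows. arXiv:1802.04123.
- Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.
- Ji, Z. and Telgarsky, M. (2018). Risk and parameter convergence of logistic regression. arXiv:1803.07300.
- Lam, S. T. (2026). Semistability and asymptotics of geometric flows. arXiv:2606.09235.
- Li, Y., Fang, E. X., Xu, H., and Zhao, T. (2020). Implicit bias of gradient descent based adversarial training on separable data. *ICLR*. See also arXiv:1906.02931.
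- Madry, A., Makelov, A., Schmidt, L., Tsipras, D., and Vladu, A. (2018). Towards deep learning models resistant to adversarial attacks. *ICLR*.
- Nacson, M. S., Srebro, N., and Soudry, D. (2019). Stochastic gradient descent on separable data: exact convergence with a fixed learning rate. *AISTATS*.
- Nedić, A. and Bertsekas, D. P. (2001). Incremental subgradient methods for nondifferentiable optimization. *SIAM J. Optim.* 12.
- Opial, Z. (1967). Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* 73.
- Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*.
- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
- Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., and Srebro, N. (2018). The implicit bias of gradient descent on separable data. *JMLR* 19.
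- Wu, J., Braverman, V., and Lee, J. D. (2023). Implicit bias of gradient descent for logistic regression at the edge of stability. *NeurIPS*.

---

# Supplementary Materials

## A More Background

The letter $C$ denotes constants that are independent of $t$ and $\tau$ and may change between lines. We write $\mathbb E_t$ for expectation given the history up to $w_t$. In all three methods $\xi_{i,t}\ge0$, $\sum_i\xi_{i,t}=N$ and $\mathbb E_t\xi_{i,t}=1$. For GD and shuffled SGD we fix the trajectory, so that $\mathbb E_t$ can be dropped.

We use three classical results.

- **Hoffman (1952).** For a fixed feasible finite system of linear inequalities, the distance from a point to the solution set is at most a constant times the largest violation at that point.
- **Rockafellar (1970, Theorem 27.3).** A finite convex function attains its infimum over a nonempty polyhedron if it is constant along every direction of recession common to the function and the polyhedron.
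- **Robbins and Siegmund (1971).** Suppose nonnegative adapted sequences satisfy $\mathbb E_tV_{t+1}\le(1+a_t)V_t+b_t-U_t$, with $\sum_t(a_t+b_t)<\infty$ almost surely. Then almost surely $V_t$ converges and $\sum_tU_t<\infty$.

Let $M=\max_i\max_{z\in Z_i}\|z\|$. The functions $m_i$ and $m_i^k$ are positively homogeneous, superadditive and $M$-Lipschitz. Every subgradient of $\ell_i$ at $w$ has the form $-\lambda_i(w)z$, where $z\in Z_i$ and

$$\lambda_i(w)=1/(1+e^{m_i(w)})\le\min\{1,\ell_i(w)\}.$$

Let $z^*$ be the point of least norm in $\operatorname{conv}\bigcup_iZ_i$. Then $\min_im_i(w)\le\langle z^*,w\rangle$ for all $w$, with equality at $w=z^*$. Hence $z^*=\gamma u$, and

$$\min_im_i(w)\le\gamma\langle u,w\rangle\qquad\text{for all }w.\tag{4}$$

This description also shows that $\hat w$ depends continuously on the data. The exceptional sets of datasets below are therefore measurable.

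### A.1 Some Useful Lemmas

**Lemma A.1.** *Let $g_t=w_{t+1}-w_t$ and $\kappa_t=\eta\sum_i\xi_{i,t}\lambda_i(w_t)$, so that $\kappa_t\le\eta N\min\{1,L(w_t)\}$. There is a deterministic $C$ such that $\|g_t\|\le C\kappa_t$, $v_{t+1}-v_t\ge\kappa_t/C$, and for every $w'$,*

$$\langle g_t,w_t-w'\rangle\le\eta\sum_i\xi_{i,t}\bigl(\ell_i(w')-\ell_i(w_t)\bigr)+C\kappa_t^2.\tag{5}$$

*Proof.* Write $g_t=\sum_ig_{i,t}$, where $g_{i,t}=\eta\xi_{i,t}\lambda_i(w_{t,i})z_i$ and $z_i\in Z_i$. In all three methods

$$\|w_{t,i}-w_t\|\le\sum_j\|g_{j,t}\|\le\eta NM.$$

Since $\ln\lambda_i$ is $M$-Lipschitz, the ratio $\lambda_i(w_{t,i})/\lambda_i(w_t)$ lies between $e^{-\eta NM^2}$ and $e^{\eta NM^2}$. This gives $\sum_j\|g_{j,t}\|\le C\kappa_t$. Together with $\langle z_i,u\rangle\ge\gamma$, it also gives the bound on $v_{t+1}-v_t$. By convexity,

$$\langle g_{i,t},w_{t,i}-w'\rangle\le\eta\xi_{i,t}\bigl(\ell_i(w')-\ell_i(w_{t,i})\bigr),\qquad \ell_i(w_{t,i})\ge\ell_i(w_t)-M\lambda_i(w_t)\|w_{t,i}-w_t\|.$$

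Summing over $i$ and using $\|w_{t,i}-w_t\|\le C\kappa_t$ proves (5). ∎

Call a support vector *removable* if deleting it leaves $\hat w$ unchanged.

**Lemma A.2.** *For any fixed $\Delta$, almost every robustly separable dataset has no removable support vector.*

*Proof.* Fix all samples except $x_i$. We may assume that their robust SVM is feasible; let $w'$ be its solution. If $i$ is a removable support vector, then $w'=\hat w\ne0$ and $\langle x_i,w'\rangle=1-\min_{\delta\in\Delta}\langle\delta,w'\rangle$. This confines $x_i$ to a hyperplane. Apply Fubini's theorem for each $i$. ∎

## B Proofs for Section 3

### B.1 Preliminary Estimate

**Lemma B.1.** *For any $\Delta$, we have $e^{-\gamma v_t}=O(1/t)$ and $L(w_t)=O(t^{-3/4})$.*

*Proof.* By Lemma A.1, $v_t$ is nondecreasing. Let $j_t$ be the first index minimizing $m_j(w_t)$. By (4), $\lambda_{j_t}(w_t)\ge e^{-\gamma v_t}/(1+e^{-\gamma v_0})$. Hence

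$$e^{\gamma v_{t+1}}-e^{\gamma v_t}\ge\gamma e^{\gamma v_t}(v_{t+1}-v_t)\ge\xi_{j_t,t}/C.$$

The variables $\xi_{j_t,t}-1$ are bounded martingale differences, so $t^{-1}\sum_{s<t}\xi_{j_s,s}\to1$. This proves the first claim.

For any $r^\circ\perp u$, inequality (5) with $w'=v_tu+r^\circ$ gives

$$\|r_{t+1}-r^\circ\|^2\le\|r_t-r^\circ\|^2+2\eta\sum_i\xi_{i,t}\bigl(\ell_i(v_tu+r^\circ)-\ell_i(w_t)\bigr)+C\kappa_t^2.\tag{6}$$

Take $r^\circ=0$. For large $t$ we have $\ell_i(v_tu)\le e^{-\gamma v_t}=O(1/t)$. Also $\kappa_t^2\le C(v_{t+1}-v_t)$. Summing (6) yields $\|r_t\|^2=O(\ln t+v_t)=O(v_t)$. Thus $m_i(w_t)\ge\gamma v_t-M\|r_t\|\ge\frac34\gamma v_t$ for large $t$, which proves the second claim. ∎

### B.2 Structure of the Hierarchy

Let $\Delta$ be a polytope and put $a_{ik}=m_i^k(\hat w_k)$. The finitely many vertices of $Z_i^k$ outside $Z_i^{k+1}$ satisfy $\langle z,\hat w_k\rangle>a_{ik}$. Hence there is $C$ such that

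$$m_i^k(s\hat w_k+h)=s\,a_{ik}+m_i^{k+1}(h)\qquad\text{whenever }s\ge C\|h\|.\tag{7}$$

**Lemma B.2.** *The vectors $\hat w_k$ are well defined, and $K\le d$. We have $a_{in}=0$ for $i\in I_{<n}$. Moreover, the following holds for $1\le k\le n\le K$.*

*$P(k,n)$: if $m_i^{n+1}(h)\ge0$ for all $i\in I_{\le k}$ and $\langle\hat w_j,h\rangle\le0$ for all $j\le k$, then all these inequalities are equalities.*

*Proof.* Level 1 is feasible by Assumption 2.2. Suppose level $n$ is defined. By superadditivity, $D_n$ is a convex cone. Each $i\in A_{n+1}$ has a vector in $D_n$ on which $m_i^{n+1}$ is positive. Summing these vectors and rescaling gives $h_n\in D_n$ with $m_i^{n+1}(h_n)\ge1$ for all $i\in A_{n+1}$. (Take $h_n=0$ if $A_{n+1}=\varnothing$.) This vector is feasible at level $n+1$. The $\hat w_k$ are nonzero and orthogonal, so $K\le d$.

We prove the other claims by induction on $n$. For $n>1$, applying $P(n-1,n-1)$ to $h=\hat w_n$ gives $a_{in}=0$ for $i\in I_{<n}$.

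Let $k<n$, and let $h$ satisfy the hypotheses of $P(k,n)$. For large $s$, (7) gives $m_i^n(s\hat w_n+h)=m_i^{n+1}(h)$ for $i\in I_{\le k}$. Also $\langle\hat w_j,s\hat w_n+h\rangle=\langle\hat w_j,h\rangle$ for $j\le k$. So $P(k,n)$ follows from $P(k,n-1)$.

Now let $h$ satisfy the hypotheses of $P(n,n)$. By $P(n-1,n)$, equality holds for $i\in I_{<n}$ and $j<n$; for $n=1$ this is vacuous. Put $h'=h+sh_n$. For large $s$, superadditivity gives $m_i^{n+1}(h')\ge0$ for all $i\in I_{<n}\cup S_n$.

By (7), and by continuity for $i\in A_n\setminus S_n$, the vector $\hat w_n+\varepsilon h'$ is feasible at level $n$ for small $\varepsilon>0$. Minimality of $\|\hat w_n\|$ gives

$$0\le\langle\hat w_n,h'\rangle=\langle\hat w_n,h\rangle\le0.$$

Therefore $h'\in D_n$. For $i\in I_n$ we conclude that $0=m_i^{n+1}(h')\ge m_i^{n+1}(h)\ge0$. ∎

Write $d_k(\rho)=\operatorname{dist}(\rho,\mathcal R_k)$, so that $0=d_0\le d_1\le\dots\le d_K$. Let $f_k^*=\inf_{\mathcal R_{k-1}}f_k$.

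**Lemma B.3.** *There are real numbers $b_i$ and $\beta_j$ such that, for every $k\le K$,*

$$\mathcal R_k=\{\rho:\ \bar m_i(\rho)\ge b_i\ (i\in I_{\le k}),\ \ \langle\hat w_j,\rho\rangle\le\beta_j\ (j\le k)\}\ne\varnothing,\tag{8}$$

*and all these inequalities are equalities on $\mathcal R_k$. For every $R>0$ there are $\mu_R,C_R>0$ such that, for $1\le k\le K$,*

$$f_k(\rho)-f_k^*\ge\mu_R\,d_k(\rho)^2-C_R\,d_{k-1}(\rho)\qquad\text{whenever }d_K(\rho)\le R.\tag{9}$$

*Proof.* Each $\bar m_i$ is a minimum of finitely many linear functions, so (8) is a finite linear system. Assume (8) for $k-1$. Minimizing $f_k$ over $\mathcal R_{k-1}$ is equivalent to minimizing

$$G(\rho,y)=\sum_{i\in I_k}e^{-y_i}+\langle\hat w_k,\rho\rangle$$

over the polyhedron $\{(\rho,y):\rho\in\mathcal R_{k-1},\ y_i\le\bar m_i(\rho)\ (i\in I_k)\}$.

Let $(h,y')$ be a common direction of recession. Recession for $G$ gives $y'\ge0$ and $\langle\hat w_k,h\rangle\le0$. Recession for the polyhedron gives

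$$\bar m_i(h)\ge y_i'\ \ (i\in I_k),\qquad \bar m_i(h)\ge0\ \ (i\in I_{<k}),\qquad\langle\hat w_j,h\rangle\le0\ \ (j<k).$$

By $P(k,K)$ we get $y'=0$ and $\langle\hat w_k,h\rangle=0$, so $G$ is constant in this direction. By Rockafellar's theorem a minimizer $(\rho^\circ,(b_i)_{i\in I_k})$ exists. Put $\beta_k=\langle\hat w_k,\rho^\circ\rangle$.

Let $\psi(s)=e^{-s}-1+s$. Expand $G$ around the minimizer. The linear term is nonnegative on the polyhedron, so

$$f_k(\rho)-f_k^*\ge\sum_{i\in I_k}e^{-b_i}\psi\bigl(\bar m_i(\rho)-b_i\bigr)\qquad(\rho\in\mathcal R_{k-1}).\tag{10}$$

Hence every $\rho\in\mathcal R_k$ has $\bar m_i(\rho)=b_i$ for $i\in I_k$, and then also $\langle\hat w_k,\rho\rangle=\beta_k$. Conversely, a point satisfying the inequalities in (8) lies in $\mathcal R_{k-1}$ and has $f_k\le f_k^*$. This proves (8).

For (9), consider the convex set $T=\{d_K\le2R\}$. The functions $\bar m_i$ for $i\in I_{\le K}$ and $\langle\hat w_k,\cdot\rangle$ are Lipschitz and constant on $\mathcal R_K$, so they are bounded on $T$. Thus each $f_k$ is bounded and Lipschitz on $T$.

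Let $\rho'\in\mathcal R_{k-1}\cap T$ and $E=f_k(\rho')-f_k^*$. Since $\psi(s)\ge s^2/C$ on bounded intervals, (10) gives $|\bar m_i(\rho')-b_i|\le C\sqrt E$ for $i\in I_k$. Since $E$ is bounded,

$$\langle\hat w_k,\rho'\rangle-\beta_k=E-\sum_{i\in I_k}\bigl(e^{-\bar m_i(\rho')}-e^{-b_i}\bigr)\le C\sqrt E.$$

Hoffman's bound for (8) now gives $E\ge\mu_Rd_k(\rho')^2$ for some $\mu_R>0$.

Finally, let $d_K(\rho)\le R$ and let $\rho'$ be the projection of $\rho$ onto $\mathcal R_{k-1}$. Then $\rho'\in T$ and $d_k(\rho')\ge d_k(\rho)-d_{k-1}(\rho)\ge0$. Therefore

$$f_k(\rho)-f_k^*\ge\mu_Rd_k(\rho')^2-Cd_{k-1}(\rho)\ge\mu_Rd_k(\rho)^2-(2R\mu_R+C)\,d_{k-1}(\rho).\qquad∎$$

### B.3 A Convergence Criterion

The next statement holds for any $\Delta$. Let $\phi(\tau)$ be a finite linear combination of $\ln_1\tau,\ln_2\tau,\dots$ with vector coefficients, and define $\Psi_\tau$ by (3). Fix $n\ge1$ and $\nu\in(0,1/2]$, and put

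$$\chi(\tau)=\epsilon_n(\tau)(\ln_{n-1}\tau)^{-\nu}.$$

Then $\int_\tau^\infty\chi=(\ln_{n-1}\tau)^{-\nu}/\nu$ and $\tau^{-3/2}=O(\chi(\tau))$.

**Proposition B.4.** *Let $\mathcal R$ be a nonempty closed convex set. Suppose that for every $R>0$ there is $\mu_R>0$ such that, for every bounded set $\mathcal B$,*

$$\Psi_\tau(\rho)-\Psi_\tau(\rho^*)\ge\mu_R\,\epsilon_n(\tau)\operatorname{dist}(\rho,\mathcal R)^2-O(\chi(\tau))\tag{11}$$

*as $\tau\to\infty$, uniformly over $\rho^*\in\mathcal B\cap\mathcal R$ and $\rho\in\mathcal B$ with $\operatorname{dist}(\rho,\mathcal R)\le R$. Then $\rho_t=w_t-\phi(\eta t)$ converges to a point $\bar w\in\mathcal R$. For GD and shuffled SGD, $\|\rho_t-\bar w\|=O((\ln_{n-1}t)^{-\alpha})$ with $\alpha=\min\{\mu_1,\nu/3\}$.*

*Proof.* Throughout, $t$ is large. We have $\rho_{t+1}-\rho_t=g_t-\eta\phi'(\eta t)+O(t^{-2})$ and $\phi'(\eta t)=O(1/t)$. Fix $\rho^*\in\mathcal R$ and put $V_t=\|\rho_t-\rho^*\|^2$. Expanding the square and applying (5) with $w'=\phi(\eta t)+\rho^*$ gives

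$$\mathbb E_tV_{t+1}\le V_t-2\eta\bigl(\Psi_{\eta t}(\rho_t)-\Psi_{\eta t}(\rho^*)\bigr)+CL(w_t)^2+Ct^{-2}(1+V_t),\tag{12}$$

where $C$ does not depend on $\rho^*$.

*Convergence.* By (11), $\Psi_\tau(\rho)-\Psi_\tau(\rho^*)\ge-C'\chi(\tau)$ on the unit ball around $\rho^*$. By convexity, this difference is at least $-C'\chi(\tau)\max\{1,\|\rho-\rho^*\|\}$ for every $\rho$. Hence

$$U_t:=\Psi_{\eta t}(\rho_t)-\Psi_{\eta t}(\rho^*)+C'\chi(\eta t)(1+V_t)\ge0,$$

and (12) implies

$$\mathbb E_tV_{t+1}\le V_t-2\eta U_t+C\chi(\eta t)(1+V_t)+CL(w_t)^2.$$

By Lemma B.1, $\sum_tL(w_t)^2<\infty$. The Robbins–Siegmund theorem shows that $V_t$ converges and $\sum_tU_t<\infty$.

In particular $(\rho_t)$ is bounded, so (11) applies along the trajectory. It gives $\sum_t\epsilon_n(\eta t)\operatorname{dist}(\rho_t,\mathcal R)^2<\infty$. Since $\sum_t\epsilon_n(\eta t)=\infty$, a subsequence of $(\rho_t)$ converges to some $\bar w\in\mathcal R$.

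Almost surely, $\|\rho_t-\rho^*\|$ converges for every $\rho^*$ in a countable dense subset of $\mathcal R$, and hence for every $\rho^*\in\mathcal R$. Taking $\rho^*=\bar w$ gives $\rho_t\to\bar w$.

*Rate.* Consider GD or shuffled SGD. Let $\rho_t^*$ be the projection of $\rho_t$ onto $\mathcal R$, and put $\sigma_t=\|\rho_t-\rho_t^*\|$. Eventually $\sigma_t\le1$. Since $L(w_s)^2=O(\chi(\eta s))$, inequalities (11) and (12) give, for large $t$ and all $s\ge t$,

$$\|\rho_{s+1}-\rho_t^*\|^2\le\|\rho_s-\rho_t^*\|^2-2\eta\mu_1\epsilon_n(\eta s)\sigma_s^2+C\chi(\eta s).\tag{13}$$

Taking $s=t$ yields $\sigma_{t+1}^2\le e^{-2\eta\mu_1\epsilon_n(\eta t)}\sigma_t^2+C\chi(\eta t)$.

Put $\omega_t=(\ln_{n-1}(\eta t))^{2\alpha}$. Concavity of $\ln_n$ gives $\omega_{t+1}\le e^{2\alpha\eta\epsilon_n(\eta t)}\omega_t$. As $\alpha\le\mu_1$,

$$\omega_{t+1}\sigma_{t+1}^2\le\omega_t\sigma_t^2+C\omega_t\chi(\eta t).$$

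The last term is summable because $2\alpha<\nu$. Thus $\sigma_t^2=O(1/\omega_t)$. Summing (13) over $s\ge t$ gives $\|\bar w-\rho_t^*\|^2\le\sigma_t^2+O((\ln_{n-1}t)^{-\nu})$. The triangle inequality completes the proof. ∎

### B.4 Proof of Theorem 3.1

We apply Proposition B.4 with $\phi(\tau)=\sum_k\hat w_k\ln_k\tau$, $\mathcal R=\mathcal R_K$ and $n=K$. Choose $\nu\in(0,1/2]$ such that $\nu<a_{ik}-1$ for all $k$ and all $i\in A_k\setminus S_k$. Each iterated logarithm is eventually smaller than any positive power of the preceding one, so

$$\epsilon_k(\tau)(\ln_{k-1}\tau)^{-\nu}=O(\chi(\tau))\qquad(1\le k\le K).\tag{14}$$

Let $\rho$ range over a bounded set. For large $\tau$, applying (7) for $k=1,\dots,K$ in turn gives

$$m_i(\phi(\tau)+\rho)=\sum_{j=1}^Ka_{ij}\ln_j\tau+\bar m_i(\rho).\tag{15}$$

Every sample falls into one of the following cases, for exactly one $k$.

- If $i\in I_k$, then $a_{ij}=1$ for $j\le k$, and $a_{ij}=0$ for $j>k$ by Lemma B.2. Hence
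$$\ell_i(\phi(\tau)+\rho)=\epsilon_k(\tau)e^{-\bar m_i(\rho)}+O(\tau^{-2}).$$
- If $i\in A_k\setminus S_k$, then $a_{ij}=1$ for $j<k$, and $a_{ik}>1+\nu$. The later terms of (15) are $o(\ln_k\tau)$. Hence
$$\ell_i(\phi(\tau)+\rho)=O\bigl(\epsilon_k(\tau)(\ln_{k-1}\tau)^{-\nu}\bigr).$$

Since $\phi'=\sum_k\epsilon_k\hat w_k$, we obtain $\Psi_\tau=\sum_k\epsilon_kf_k+O(\chi)$ uniformly on bounded sets.

Every $\rho^*\in\mathcal R_K$ satisfies $f_k(\rho^*)=f_k^*$ for all $k$. For $\rho,\rho^*$ in a bounded set with $d_K(\rho)\le R$, inequality (9) therefore gives

$$\Psi_\tau(\rho)-\Psi_\tau(\rho^*)\ge\mu_R\epsilon_Kd_K(\rho)^2+\sum_{k=1}^{K-1}\bigl(\mu_R\epsilon_kd_k(\rho)^2-C_R\epsilon_{k+1}d_k(\rho)\bigr)-O(\chi).$$

The $k$-th summand is at least $-C_R^2\epsilon_{k+1}^2/(4\mu_R\epsilon_k)$. By (14), $\epsilon_{k+1}^2/\epsilon_k=\epsilon_{k+1}/\ln_k\tau=O(\chi)$. This proves (11). The constants $\mu_1$ and $\nu$ depend only on the data and $\Delta$, so Proposition B.4 gives both claims. ∎

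### B.5 Proof of Corollary 3.2

The point $\bar w$ minimizes $f_1$ over $\mathbb R^d$. For $i\in I_1$ we have $\langle z,\hat w\rangle=1$ on $Z_i^{K+1}$, so $\bar m_i(\bar w+s\hat w)=b_i+s$ for all real $s$. Differentiating $f_1(\bar w+s\hat w)$ at $s=0$ and $f_1(s\bar w)$ at $s=1$ gives

$$\sum_{i\in I_1}e^{-b_i}=\gamma^{-2},\qquad\beta_1=\sum_{i\in I_1}b_ie^{-b_i}.$$

Put $\pi_i=\gamma^2e^{-b_i}$ for $i\in I_1$, and $\pi_i=0$ otherwise. Then $\pi$ is a probability vector and $\gamma^2\beta_1=\ln\gamma^2+H(\pi)$. Since the $\hat w_k$ are orthogonal,

$$\gamma v_t=\gamma^2\langle\hat w,w_t\rangle=\ln(\eta t)+\gamma^2\beta_1+o(1).$$

This is (i).

Theorem 3.1 gives $r_t=\sum_{k\ge2}\hat w_k\ln_k(\eta t)+\bar r+o(1)$, where $\bar r$ is the component of $\bar w$ orthogonal to $u$. Parts (ii) and (iii) follow from $w_t/\|w_t\|-u=r_t/v_t+O(\|r_t\|^2/v_t^2)$.

Part (iv) follows from the two cases after (15), applied with $\rho=\rho_t\to\bar w$. It implies $\min_im_i(w_t)=\ln(\eta\gamma^2t)-\ln\max_i\pi_i+o(1)$. Combining this with (i) and $\|w_t\|=v_t+o(1)$ gives (v). ∎

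### B.6 Proof of Proposition 3.3

(i) Suppose $m_j(w)\ge1$ for all $j\in I_1$. Then $m_j^2(w-\hat w)=m_j^2(w)-1\ge0$ for these $j$. By $P(1,1)$, the product $\langle\hat w,w-\hat w\rangle$ cannot be negative, so $\|w\|\ge\|\hat w\|$. Thus the constraints in $I_1$ alone determine $\hat w$, and every element of $A_2$ is a removable support vector. By Lemma A.2, $A_2=\varnothing$ for almost every dataset.

(ii) The data are robustly separable because $m_i(e_1)=1$ for all $i$. Suppose inductively that $\hat w_j=e_j$ and $I_j=\{j\}$ for $j<k$, and that $A_k=\{k,\dots,d\}$. Then

$$m_i^k(w)=\sum_{j\le i}w_j+c\sum_{j\ge k}(w_j-|w_j|).$$

A vector feasible for (2) has $w_j=0$ for $j<k$, and so $w_k\ge m_k^k(w)\ge1$. Since $e_k$ is feasible, $\hat w_k=e_k$ and $S_k=A_k$.

On $D_k$ the function $m_k^{k+1}$ is both nonnegative and nonpositive. If $k<d$, then $e_{k+1}\in D_k$ and $m_i^{k+1}(e_{k+1})=1$ for $i>k$. Hence $I_k=\{k\}$, which completes the induction.

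It follows that $K=d$ and $f_k(\rho)=e^{-(\rho_1+\dots+\rho_k)}+\rho_k$. Minimizing these functions in order gives $\mathcal R_d=\{0\}$. Now apply Theorem 3.1. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1(i)

For $i\in S$, the quantity $m_i(vu+r)-\gamma v$ is nondecreasing in $v\ge0$ by superadditivity, and it is at most $M\|r\|$. Let $\tilde m_i(r)$ be its limit as $v\to\infty$. Put $F(r)=\sum_{i\in S}e^{-\tilde m_i(r)}$ and $F_*=\inf_{r\perp u}F(r)$.

Fix $r^\circ\perp u$. Then $e^{\gamma v}L(vu+r^\circ)\to F(r^\circ)$ as $v\to\infty$. By Lemma B.1 all margins $m_i(w_t)$ tend to infinity, so

$$L(w_t)\ge(1-o(1))\sum_{i\in S}e^{-m_i(w_t)}\ge(1-o(1))e^{-\gamma v_t}F_*.$$

The same lemma gives $e^{-\gamma v_t}\le C_0/t$, with $C_0$ independent of $r^\circ$. Thus (6) yields

$$\|r_{t+1}-r^\circ\|^2\le\|r_t-r^\circ\|^2+\frac{2\eta C_0}{t}\bigl(F(r^\circ)-F_*+o(1)\bigr)+2\eta X_t+O(t^{-3/2}),$$

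where $X_t=\sum_i(\xi_{i,t}-1)\bigl(\ell_i(v_tu+r^\circ)-\ell_i(w_t)\bigr)$. These are martingale differences with $\mathbb E_tX_t^2=O(t^{-3/2})$, so $\sum_tX_t$ converges almost surely. Summing gives

$$\limsup_{t\to\infty}\|r_t\|^2/\ln t\le2\eta C_0\bigl(F(r^\circ)-F_*\bigr).$$

Letting $r^\circ$ run through a minimizing sequence of $F$ shows that $\|r_t\|=o(\sqrt{\ln t})$. The directional error is at most $2\|r_t\|/v_t$, and $v_t=\Omega(\ln t)$. ∎

### C.2 Proof of Theorem 4.1(ii)

Let $1/p+1/q=1$. Then $m_i(w)=\langle x_i,w\rangle-c\|w\|_q$ is differentiable at $\hat w$. Put $z_i=\nabla m_i(\hat w)$, so that $\langle z_i,\hat w\rangle=m_i(\hat w)$. Slater's condition holds at $2\hat w$. The KKT conditions therefore give $\hat w=\sum_{i\in S}\alpha_iz_i$ with $\alpha_i\ge0$.

*Generic properties.* If some $\alpha_i$ vanishes, then $i$ is removable. By Lemma A.2, for almost every dataset every multiplier vector is strictly positive. It is then unique, since the line through two distinct multiplier vectors would meet the boundary of the orthant.

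Next, $\hat w$ has no zero coordinate for almost every dataset. Indeed, suppose its $j$-th coordinate vanishes, and delete feature $j$. The remaining coordinates of $\hat w$ solve the reduced robust SVM, with the same $S$ and the same multipliers. For almost every reduced dataset these multipliers are unique, so they are determined by the remaining features. Coordinate $j$ of the KKT equation reads $\sum_{i\in S}\alpha_ix_{i,j}=0$, which confines the deleted column to a hyperplane. Fubini's theorem gives the claim. We assume both generic properties from now on.

*Expansion of $\Psi_\tau$.* The norm $\|\cdot\|_q$ is smooth near $\hat w$. By homogeneity and Taylor's theorem, uniformly for bounded $\rho$,

$$m_i(s\hat w+\rho)=s\,m_i(\hat w)+\langle z_i,\rho\rangle-Q(\rho)/s+O(s^{-2}).$$

Here $Q(\rho)=\frac12c(q-1)\|\hat w\|_q\operatorname{Var}\bigl(\rho_j/(\hat w)_j\bigr)$, where the coordinate $j$ has probability $|(\hat w)_j|^q/\|\hat w\|_q^q$. This quadratic form is nonnegative and vanishes only on multiples of $\hat w$.

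With $\phi(\tau)=\hat w\ln\tau$, it follows that $\Psi_\tau=\epsilon_1f_1+\epsilon_2f_2+O(\epsilon_2/\ln\tau)$ on bounded sets, where now

$$f_1(\rho)=\sum_{i\in S}e^{-\langle z_i,\rho\rangle}+\langle\hat w,\rho\rangle,\qquad f_2(\rho)=Q(\rho)\sum_{i\in S}e^{-\langle z_i,\rho\rangle}.$$

*Growth.* Consider the dataset $(z_i)$ with attack set $\{0\}$. By the KKT conditions, its SVM solution is $\hat w$ and its support set is $S$. For $h\in D_1$ we have $0=\langle\hat w,h\rangle=\sum_{i\in S}\alpha_i\langle z_i,h\rangle$, a sum of nonnegative terms. Since all $\alpha_i>0$, we get $I_1=S$ and $K=1$.

Lemma B.3 therefore applies to $f_1$. It gives $f_1-f_1^*\ge\mu_Rd_1^2$ when $d_1\le R$. It also shows that $\langle\hat w,\rho\rangle$ and the $\langle z_i,\rho\rangle$, $i\in S$, are constant on $\mathcal R_1=\operatorname{argmin}f_1$.

On $\mathcal R_1$, the function $f_2$ is thus a positive multiple of $Q$. It is strongly convex there, because $Q$ is positive definite on $\hat w^\perp$. Let $\bar w$ be its unique minimizer on $\mathcal R_1$. Projecting onto $\mathcal R_1$ as at the end of the proof of Lemma B.3, we get, for $\|\rho-\bar w\|\le R$,

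$$f_2(\rho)-f_2(\bar w)\ge\mu_R'\|\rho-\bar w\|^2-Cd_1(\rho).$$

Finally, $\mu_R\epsilon_1d_1^2-C\epsilon_2d_1\ge-O(\epsilon_2/\ln\tau)$. So (11) holds with $\mathcal R=\{\bar w\}$, $n=2$ and $\nu=1/2$. Proposition B.4 completes the proof. ∎

### C.3 Proof of Theorem 4.1(iii)

Put $q=\theta/(1-\theta)>1$ and $1/p+1/q=1$. Take

$$\Delta=\{\delta:|\delta_1|\le1,\ \|(\delta_2,\delta_3)\|_p\le1\},\qquad x_1=(2,1,2),\qquad x_2=(2,1,-1).$$

In this proof we write $w=(v,a,b)$ and $n=\|(a,b)\|_q$. Then

$$m_1=2v-|v|+a-n+2b,\qquad m_2=2v-|v|+a-n-b.$$

Since $m_1+2m_2\le3v$ and $m_1(e_1)=m_2(e_1)=1$, we have $\gamma=1$ and $u=e_1$.

The first step gives $w_1=\frac\eta2(4,2,1)$. As long as $v_t,a_t>0$, the update reads

$$v_{t+1}=v_t+\kappa_t,\qquad a_{t+1}=a_t+\kappa_t\bigl(1-(a_t/n_t)^{q-1}\bigr),\qquad b_{t+1}=b_t+\kappa_t\zeta_t,$$

where

$$\zeta_t=\frac{2\lambda_1(w_t)-\lambda_2(w_t)}{\lambda_1(w_t)+\lambda_2(w_t)}-\operatorname{sign}(b_t)\Bigl(\frac{|b_t|}{n_t}\Bigr)^{q-1}.$$

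Thus $v_t$ and $a_t$ are nondecreasing, and these formulas hold for all $t\ge1$.

By Lemma B.1, $\kappa_t\to0$, $\sum_t\kappa_t=\infty$, and both margins tend to infinity. The first term of $\zeta_t$ therefore equals $3/(1+e^{3b_t})-1+o(1)$. Also $n_t\ge a_1>0$. Hence there is $\varepsilon\in(0,1)$ such that, for large $t$,

$$\zeta_t\ge\tfrac14\ \text{ if }b_t\le\varepsilon,\qquad\zeta_t\le-\tfrac12\ \text{ if }b_t\ge1.$$

Since $|\zeta_t|\le3$, $\kappa_t\to0$ and $\sum_t\kappa_t=\infty$, the sequence $b_t$ eventually enters $[\varepsilon/2,2]$ and stays there.

Consequently $m_i(w_t)=v_t+O(1)$, so $\kappa_t=\Theta(e^{-v_t})$. This gives $e^{v_{t+1}}-e^{v_t}=\Theta(1)$, and so $v_t=\ln t+O(1)$. Moreover,

$$1-(a_t/n_t)^{q-1}=1-\bigl(1+(b_t/a_t)^q\bigr)^{-(q-1)/q}=\Theta(a_t^{-q}).$$

Since $a_{t+1}/a_t\to1$, it follows that $a_{t+1}^{q+1}-a_t^{q+1}=\Theta(\kappa_t)=\Theta(v_{t+1}-v_t)$. Summing gives $a_t=\Theta(v_t^{1/(q+1)})$. The directional error is therefore of order $a_t/v_t$, which is $\Theta\bigl((\ln t)^{-q/(q+1)}\bigr)=\Theta\bigl((\ln t)^{-\theta}\bigr)$. ∎
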